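# Constant-Sum Implementations of Cooperative Games with Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Von Neumann and Morgenstern identified the characteristic functions that arise from constant-sum games, but their theorem covers only contests between a coalition and its complement. This paper extends it to all coalition structures. A partition function form game is implemented under Nash equilibrium by a finite constant-sum game if and only if its values have the same total in every partition and each coalition does worst when its opponents unite. More generally, we characterize the maximin values and sets of equilibrium payoffs that one finite constant-sum game can generate across all partitions at once, assuming neither uniqueness nor genericity. For finite general-sum games, we characterize the possible families of equilibrium payoff sets. Any compatible maximin values can be prescribed alongside them, provided that two-coalition partitions with a surplus to divide pay both sides strictly more than these values. This proviso cannot be dropped. Finally, the constant-sum characterization of partition functions holds under trembling hand perfection but fails under rationalizability.

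## 1. Introduction

Cooperative game theory opened with a representation theorem. Von Neumann and Morgenstern (1944, §§25–26) assigned each coalition of a zero-sum game the payoff that it can guarantee against its complement. They proved that the resulting set functions are exactly those that are superadditive and give complementary coalitions opposite values. One may therefore study such functions without fear that the underlying game hides some further restriction.

That theorem is silent on what happens when three or more coalitions face one another. The standard approach lets the coalitions play a Nash equilibrium among themselves (Ichiishi, 1981; Chander and Tulkens, 1997; Ray and Vohra, 1997) and records their payoffs in a partition function (Thrall and Lucas, 1963). In a constant-sum setting this generality is unavoidable, since a partition function with a constant total must exhibit externalities unless it is additive.[1]

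Chan (2024) took up the converse question, calling a partition function *implementable* if some normal-form game generates it. He proved that strictly superadditive partition functions are implementable under Nash equilibrium and rationalizability, with related results for weakly superadditive games.[2] His conditions are sufficient but not necessary, his implementations are not constant-sum, and his framework requires equilibrium payoffs to be unique. He also illustrated how differently maximin outcomes and Nash equilibrium can summarize the same game, which raises the question of how the two summaries constrain each other.

A separate literature describes the equilibrium payoff set of a single game. With two players, the possible sets are the nonempty finite unions of rectangles (Lehrer, Solan, and Viossat, 2011). With three or more, they are the nonempty compact semi-algebraic sets (Vigeral, n.d., following Levy, 2016, and Vigeral and Viossat, 2016). These results hold the player set fixed. They do not say whether different coalition structures, all playing from one payoff table, can be assigned payoff sets independently.

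This paper answers these questions completely for finite constant-sum games. Choose any constant-sum superadditive characteristic function. For each partition, choose any nonempty compact semi-algebraic set of divisions of the total that give every coalition at least its value. Theorem 1 provides a single constant-sum game with exactly these maximin values and exactly these equilibrium payoff sets. Theorem 3 deduces the characterization of partition functions stated in the abstract.

The same construction applies to general-sum games. Theorem 2 realizes maximin values and equilibrium payoff sets jointly, under a strictness proviso on two-coalition partitions. Theorem 4 characterizes the equilibrium payoff sets alone, with no proviso. We do not characterize the general-sum pairs that violate the proviso, but we show that some of them cannot be realized.

Three features make the constant-sum problem difficult. Every penalty must be paid to somebody, who may belong to the same coalition as the offender. A coalition that loses from forming can imitate its separate parts. And every coalition has a maximin strategy, which is necessarily a best reply whenever its prescribed payoff equals its maximin value.

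Our players form blocks by naming one another, as in von Neumann and Morgenstern (1944), Hart and Kurz (1983), and Chan (2024). They then report the coalition structure, in the manner of Nash implementation (Maskin, 1999). The new ingredients are a sharing rule that discourages imitation while preserving every guarantee, and a bet between two coalitions that induces them to pay a third for taking part.

---

[1] If values do not depend on the partition, comparing the finest partition with the one in which only $S$ has formed gives $v(S)=\sum_{i\in S}v(\{i\})$.

[2] Superadditivity should here be read as covering the simultaneous merger of any number of coalitions, which is how the proof uses it. With externalities, the pairwise version does not even make the grand coalition efficient (Hafalir, 2007).

## 2. Preliminaries

### 2.1 Non-Cooperative Games and Their Payoff Sets

Let $\Gamma=(N,(X_i)_{i\in N},(u_i)_{i\in N})$ be a finite normal-form game with $N=\{1,\dots,n\}$ and $n\ge 2$. Write $\Pi(N)$ for the set of partitions of $N$ and $[N]$ for the finest one. For a coalition $S$, put $X_S=\times_{i\in S}X_i$ and $u_S=\sum_{i\in S}u_i$. The game is *constant-sum* if $u_N$ is constant.

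Following Chan (2024), the *composite game* for $\pi\in\Pi(N)$ is $\Gamma_\pi=(\pi,(X_S)_{S\in\pi},(u_S)_{S\in\pi})$. Equilibria may be mixed, with each coalition randomizing over $X_S$ independently of the other coalitions.

**Definition 1: Equilibrium Payoff Sets and Maximin Values**

We denote by $E_\pi(\Gamma)\subseteq\mathbb R^\pi$ the set of Nash equilibrium payoffs of $\Gamma_\pi$. The *maximin value* $w_\Gamma(S)$ is the largest expected payoff that $S$ can guarantee by randomizing over $X_S$. In particular, $w_\Gamma(N)=\max u_N$ and $w_\Gamma(\emptyset)=0$.

**Definition 2: Admissible Sets**

A set $F\subseteq\mathbb R^k$ is *admissible* if it is nonempty, compact, and semi-algebraic, and in addition is a point when $k=1$ and a finite union of rectangles $[a,b]\times[c,d]$ when $k=2$.

Recall that a semi-algebraic set is a finite union of sets defined by finitely many polynomial equalities and inequalities. The equilibrium payoff set of any finite $k$-player game is admissible; for $k=2$, see Lehrer, Solan, and Viossat (2011). We need a converse that also controls total payoffs away from equilibrium.

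**Lemma 1:** *Let $k\ge2$, and let $F\subseteq\{y\in\mathbb R^k\mid\sum_i y_i\le W\}$ be admissible. Then $F$ is the equilibrium payoff set of a finite $k$-player game whose total payoff never exceeds $W$. The game can be chosen so that:*

*(a) if $k=2$, each player $i$ has an action guaranteeing $\min_{y\in F}y_i$;*

*(b) if $k\ge3$ and $\sum_i y_i=W$ throughout $F$, the total payoff always equals $W$.*

**Proof:** See Appendices A and B.

When $F$ is a point, a game with one action per player suffices. The appendices are thus needed only for multiple equilibrium payoffs.

### 2.2 Cooperative Games and Their Implementations

A *partition function* $v$ assigns a number $v(S,\pi)$ to each $S\in\pi\in\Pi(N)$. The game $\Gamma$ *implements* $v$ under a solution concept if each $\Gamma_\pi$ has a solution and all of its solutions pay $(v(S,\pi))_{S\in\pi}$. The conditions of interest are that, for all $\pi\ne\{N\}$ and $S\in\pi$,

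$$\sum_{T\in\pi}v(T,\pi)=v(N,\{N\})\qquad\text{and}\qquad v(S,\pi)\ge v(S,\{S,N\setminus S\}).\tag{1}$$

To accommodate multiple equilibria, we consider families $E=(E_\pi)_{\pi\in\Pi(N)}$ with $E_\pi\subseteq\mathbb R^\pi$. We pair them with characteristic functions $w:2^N\to\mathbb R$, where $w(\emptyset)=0$. Such a function is *superadditive* if $w(S)+w(T)\le w(S\cup T)$ for all disjoint $S$ and $T$.

**Definition 3: Compatible Pairs**

The pair $(w,E)$ is *compatible* if $w$ is superadditive, each $E_\pi$ is admissible, and every $y\in E_\pi$ satisfies

$$y_S\ge w(S)\ \text{ for all }S\in\pi\qquad\text{and}\qquad\sum_{S\in\pi}y_S\le w(N).\tag{2}$$

The pair is *constant-sum* if $\sum_{S\in\pi}y_S=w(N)$ for all $\pi$ and $y\in E_\pi$, and $w(S)+w(N\setminus S)=w(N)$ for all $S$.

**Definition 4: Realization**

The game $\Gamma$ *realizes* $(w,E)$ if $w_\Gamma=w$ and $E_\pi(\Gamma)=E_\pi$ for every $\pi$.

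**Lemma 2:** *A pair realized by a finite game is compatible. If the game is constant-sum, so is the pair.*

**Proof:** Disjoint coalitions can use their maximin strategies simultaneously, which gives superadditivity. A best reply earns at least the maximin value, and no profile pays more than $w_\Gamma(N)$ in total, which gives (2). The last claim follows from the minimax theorem applied to $\Gamma_{\{S,N\setminus S\}}$. ∎

For superadditive $w$, we define the *surplus* of a partition by

$$\Delta(\pi)=w(N)-\sum_{S\in\pi}w(S).$$

The surplus is non-negative and weakly increases under refinement. We call $\pi$ *essential* if $\Delta(\pi)>0$. The partition $\{N\}$ is never essential, and for a constant-sum pair every essential partition has at least three members.

## 3. Examples of Constant-Sum Partition Function Form Games

**Example 1 (An Asymmetric Majority Game for $|N|=3$):**

Players 1 and 2 decide whether to enter a contest, and player 3 decides which of them to favor.

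| | Favor 1, 2 enters | Favor 1, 2 stays out | Favor 2, 2 enters | Favor 2, 2 stays out |
|---|---|---|---|---|
| 1 enters | $1,-3,3$ | $3,0,-2$ | $-3,1,3$ | $-1,0,2$ |
| 1 stays out | $0,-1,2$ | $0,0,1$ | $0,3,-2$ | $0,0,1$ |

Table 1: Payoff Matrix for Example 1

Payoffs always sum to 1. The maximin value is 0 for each player and 1 for each pair, so the characteristic function is the symmetric majority game.

Let $t_1$ and $t_2$ be the equilibrium probabilities of entry. If $t_1>t_2$, then player 3 favors 2 and player 1 stays out, a contradiction. By symmetry, $t_1=t_2=t$. The two returns to entry sum to $2(1-2t)$, which forces $t=\frac12$. The only equilibrium payoff is therefore $(0,0,1)$.

Players 1 and 2 earn exactly their maximin values without playing their maximin strategies, a phenomenon discussed by Aumann and Maschler (1972). Such ties are the delicate case in our construction.

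**Example 2 (An Unprofitable Merger for $|N|=4$):**

One unit is to be divided. In partitions with at most two members, a singleton receives 0, a pair receives $\frac12$, and a larger coalition receives 1. In partitions with three members, the pair receives $\frac12$ and each singleton receives $\frac14$. At $[N]$, the payoffs are $(\frac12,\frac12,0,0)$.

Players 1 and 2 lose half of their joint payoff by merging. Nevertheless (1) holds, so Theorem 3 will give a constant-sum implementation. The losses from merger found in Cournot competition (Salant, Switzer, and Reynolds, 1983) can thus occur in a pure conflict over distribution.

**Example 3 (Equal Shares for $|N|\ge3$):**

Let $v(S,\pi)=1/|\pi|$. The total is constant, but there is no constant-sum implementation, since every player would have to be able to guarantee $\frac12$. Theorem 4 will give a general-sum implementation. Every implementation of this game must therefore destroy surplus out of equilibrium.

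## 4. Theorems on the Existence of Constant-Sum and General-Sum Implementations

**Theorem 1:** *A pair $(w,E)$ is realized by a finite constant-sum game if and only if it is compatible and constant-sum.*

**Theorem 2:** *A compatible pair $(w,E)$ is realized by a finite game provided that*

$$y_S>w(S)\quad\text{whenever }\pi\text{ is essential},\ |\pi|=2,\ S\in\pi,\text{ and }y\in E_\pi.\tag{3}$$

We prove these together, referring to their hypotheses as the *constant-sum case* and the *general-sum case*.

### 4.1 The Construction

For each essential $\tau$, Lemma 1 gives a game $G^\tau$ among the members of $\tau$, with payoffs $g^\tau_S$ and equilibrium payoff set $E_\tau$. Its total payoff is at most $w(N)$, with equality in the constant-sum case. If $|\tau|=2$, then by (3) each $S\in\tau$ has an action guaranteeing strictly more than $w(S)$.

For each essential $\tau$ with $|\tau|\ge3$ and each $T\in\tau$, we set up a *bet on $T$* between two fixed, distinct members $P$ and $Q$ of $\tau\setminus\{T\}$. In this bet, $P$ controls two *switches* $\alpha,\gamma\in\{0,1\}$, and $Q$ controls a switch $\beta\in\{0,1\}$. Each bet has its own switches.

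**Configurations.** A *configuration* on a set of players is a partition of that set into *blocks*, together with a message for each block. A block $B$ either *passes* or *reports* an essential partition $\tau$ with $B\in\tau$. A report includes an action for $B$ in $G^\tau$ and a setting of $B$'s switches in the bets of $\tau$. Blocks are the groups that players claim to form, and need not be the true coalitions.

Consider a configuration on $N$ with partition $\rho$. It is *unanimous* if every block reports $\rho$. A *camp* is a nonempty union of blocks $C\ne N$, all of which report the partition consisting of the blocks in $C$ and the single set $N\setminus C$. A camp is *false* if $N\setminus C$ is not a block.

Whether $C$ is a camp depends only on the configuration on $C$. Moreover, distinct camps are disjoint unless the configuration is unanimous. Indeed, two overlapping camps report the same $\tau$ and omit different members of $\tau$, so together they show that every member of $\tau$ is a block reporting $\tau$.

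Give each block $B$ the *weight* $9^{|B|}$, doubled if $B$ reports $\rho$. The total weight is at most $2\cdot9^n$. For a union of blocks $K$, let $\lambda(K)$ be its share of the total weight.

**Payoffs to blocks.** Each block receives the sum of four components.

**(I) Base payoffs.** If the configuration is unanimous, the blocks receive their payoffs in $G^\rho$. Otherwise, the camps and the blocks that lie in no camp form a partition $\tilde\rho$, whose members we call *units*. Unit $K$ receives

$$w(K)+\lambda(K)\Delta(\tilde\rho).\tag{4}$$

In the general-sum case only, the second term is withheld whenever there is a camp other than $K$. Each unit gives $w(B)$ to each of its blocks $B$ and shares the remainder among them in proportion to weight.

**(II) Bets.** The bet on $T\in\tau$ is settled only if $N\setminus T$ is a camp reporting $\tau$. Put $d=0$ if the configuration is unanimous and $d=1$ otherwise. Then $Q$ pays $P$

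$$2\eta\alpha(d-\beta)+\eta\gamma d.\tag{5}$$

If $d=0$, then in addition $Q$ pays $\eta\beta$ to $T$, and $P$ pays $H\gamma$ to $T$.

**(III) Fines.** In each false camp, the block containing the lowest-numbered player pays $M$. In the constant-sum case, the camp has other blocks, and they share this payment equally. In the general-sum case, the payment is discarded.

**(IV) Damages.** A block reporting $\tau$ pays each other block $B$ the amount $L$ for every pair of members of $B$ that $\tau$ separates.

**Strategies.** We can now define $\Gamma$. Each player $i$ names a set containing $i$ and a message for that set. A set whose members all name it with the same message becomes a block with that message. Each remaining player becomes a singleton block that passes. Payoffs to blocks are divided equally among their members.

In the general-sum case, each player also decides whether to *veto*. If anyone does, each block $B$ receives $w(B)$ in place of (I)–(IV), and each vetoing player discards $\theta$. Finally, in both cases and regardless of any veto, each player pays $\theta$ to every other member of the set that the player named.

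**Constants.** Choose $\eta>0$ such that $81^n\eta\le\Delta(\tau)$ for every essential $\tau$. Choose $H>0$ larger than every value of $w(T)-g^\tau_T$. Say that a positive constant *outweighs* some payoffs if, in every configuration, it exceeds twice the sum over blocks of their absolute values. Choose in turn $M$ to outweigh the payoffs from (I)–(II), $L$ to outweigh those from (I)–(III), and $\theta$ to outweigh both those from (I)–(IV) and the payoffs $w(B)$.

### 4.2 Equilibria of the Composite Games

We say that a coalition $S$ *passes* if all its members name $S$, pass, and do not veto.

**Lemma 3:** *The total payoff in $\Gamma$ is at most $w(N)$, with equality in the constant-sum case. Moreover, $w_\Gamma=w$, and $E_\pi(\Gamma)=E_\pi$ whenever $\pi$ is not essential.*

**Proof:** The amounts in (4) sum to $w(N)$. The totals in $G^\tau$ and after a veto are at most $w(N)$. All remaining terms transfer or discard money, and nothing is withheld or discarded in the constant-sum case. This proves the first claim.

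A coalition $S$ that passes is a block in no camp and makes no payments to outsiders. It therefore receives at least $w(S)$, so $w_\Gamma\ge w$. The first claim gives $w_\Gamma(N)=w(N)$. For $S\ne N$ in the constant-sum case, $N\setminus S$ holds $S$ to $w(S)$ by passing. In the general-sum case, each outsider can name their own singleton and veto, which holds $S$ to $w(S)$ by superadditivity.

If $\Delta(\pi)=0$, the only solution of (2) is $(w(S))_{S\in\pi}$. Both $E_\pi$ and $E_\pi(\Gamma)$ consist of this point. ∎

From now on, fix an essential $\pi$. In $\Gamma_\pi$, any strategy of $S$ in which a member vetoes or names a set containing an outsider costs $S$ at least $\theta$. What $S$ receives from being named by outsiders does not depend on its own strategy. By the choice of $\theta$, all such strategies are strictly dominated by passing, and deleting them leaves the equilibria unchanged.

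In the remaining game, the payments of $\theta$ cancel within coalitions. Each $S\in\pi$ in effect chooses an arbitrary configuration on $S$ and receives the payoffs of its blocks. We say that $S$ *splits* if it chooses two or more blocks, and that it *conforms* if it forms one block and reports $\pi$.

**Lemma 4:** *Fix $S\in\pi$ and the configurations chosen by the other members of $\pi$. Then passing pays $S$ at least as much as any way of splitting. If the two payoffs are equal, the configuration in which $S$ splits has the following properties.*

*(a) Every camp lies inside $S$ or is disjoint from $S$.*

*(b) In the constant-sum case, some camp disjoint from $S$ meets at least two members of $\pi$. In the general-sum case, some camp is disjoint from $S$, and no false camp lies inside $S$.*

**Proof:** Suppose first that some block $B\subsetneq S$ and some block outside $S$ report the same $\tau$. Since $B\in\tau$, this partition separates a member of $B$ from a member of $S\setminus B$. By passing, $S$ collects damages for that pair, as well as all the damages that it collects from outsiders by splitting. It also pays no damages. By the choice of $L$, passing is strictly better.

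Now suppose that no block inside $S$ reports the same partition as a block outside $S$. Then (a) holds, neither configuration is unanimous, and no bet or fine moves money between $S$ and the outsiders. The camps outside $S$ are the same in both configurations, and damages weakly favor passing.

Let $\lambda_0$ and $\lambda_1$ be the values of $\lambda(S)$ under passing and splitting. The weight of $S$ is $9^{|S|}$ under passing and at most $4\cdot9^{|S|-1}$ under splitting. The weight of the outsiders under passing is at most twice their weight under splitting. Since $\frac49<\frac12$, we have $\lambda_0>\lambda_1$.

Let $\Delta_0$ be the surplus of the partition into units when $S$ passes. Let $\delta\ge0$ be the excess of $w(S)$ over the sum of $w(K)$ across the units $K\subseteq S$ when $S$ splits. Before any withholding, the base payoff from passing is $w(S)+\lambda_0\Delta_0$, and that from splitting is

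$$w(S)-\delta+\lambda_1(\Delta_0+\delta)\le w(S)+\lambda_1\Delta_0.$$

If no camp outside $S$ meets two members of $\pi$, the units under passing refine $\pi$. Then $\Delta_0>0$ and the comparison is strict. This settles the constant-sum case.

In the general-sum case, if there is no camp outside $S$, then nothing is withheld when $S$ passes, and passing is again strictly better. If there is such a camp, the base payoff is $w(S)$ from passing and $w(S)-\delta$ from splitting. Any false camp inside $S$ costs a further $M$. ∎

**Lemma 5:** *In every Nash equilibrium of $\Gamma_\pi$, every coalition conforms with probability one.*

**Proof:** Fix an equilibrium. Call a camp *whole* if all of its blocks are members of $\pi$.

*Step 1: With probability one, every whole camp reports $\pi$.*

Suppose that a whole camp $C$ reporting $\tau\ne\pi$ arises with positive probability. Then $N\setminus C$ is a union of at least two members of $\pi$, so it is never a block. Hence $\tau$ is never the partition into blocks, $C$ is the only camp that can report $\tau$, and $C$ is false whenever it does so.

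Let $B\in\pi$ be the block that pays the fine of $C$, and compare its report of $\tau$ with passing. The weights are the same under both, and damages weakly favor passing. If the report puts $B$ in no camp, components (I)–(III) are also the same. Otherwise $B$ pays $M$, and passing is strictly better. The latter event has positive probability, so the report is not a best reply.

*Step 2: If some $S$ splits with positive probability, all other coalitions conform with probability one.*

Let $\mathcal D$ be the set of coalitions that split with positive probability. Take any profile in the support of the equilibrium at which all members of $\mathcal D$ split. Each of them is using a best reply, so equality must hold in Lemma 4 for each of them at this profile. By (a), every camp either lies inside a member of $\mathcal D$ or is whole.

Take $S\in\mathcal D$, and let $C$ be the camp disjoint from $S$ given by (b). In the constant-sum case, $C$ meets two members of $\pi$, so it lies inside no member of $\mathcal D$. In the general-sum case, $C$ is false because $S$ is split, so by (b) it again lies inside no member of $\mathcal D$.

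Thus $C$ is whole, and it reports $\pi$ by Step 1. It follows that $C=N\setminus S$ and $\mathcal D=\{S\}$. The strategies of the other coalitions were therefore arbitrary elements of their supports, which proves the claim.

*Step 3: No coalition fails to conform with positive probability.*

Suppose that $T$ fails to conform with probability $p>0$. If $\mathcal D\neq\emptyset$, take $T$ to be its only member. In either case, no other coalition splits.

We first note that passing is a best reply for $T$. Consider a non-conforming strategy in its support. If this strategy splits, apply Lemma 4. If it forms one block and reports some $\tau\neq\pi$, then by Step 1 it almost surely puts $T$ in no camp, so it earns no more than passing.

Now compare passing with conforming while setting all of $T$'s switches to zero. Neither strategy pays damages, and both receive the same damages. Let $\mathcal A$ be the event that all other coalitions conform. We show that conforming, with a suitable action, does strictly better both outside $\mathcal A$ and conditional on $\mathcal A$, whenever these events have positive probability. This will be a contradiction.

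*Outside $\mathcal A$.* By Step 1, there is almost surely no camp disjoint from $T$. Put $a=9^{|T|}$, and let $b\ge9$ be the weight of the other coalitions. Passing yields the base payoff $w(T)+\frac{a}{a+b}\Delta(\pi)$.

Conforming creates at most one camp, which contains $T$ and is not false. If it creates a camp $C$, the remainder shared within $C$ is

$$\Delta(\pi)-\Delta(\tilde\rho)+\lambda(C)\Delta(\tilde\rho)\ge\lambda(C)\Delta(\pi).$$

With or without a camp, the base payoff of $T$ is thus at least $w(T)+\frac{2a}{2a+b}\Delta(\pi)$. The gain over passing is at least

$$\frac{ab\,\Delta(\pi)}{(2a+b)(a+b)}\ge\frac{81\,\Delta(\pi)}{4\cdot81^n}>3\eta.$$

There is no fine, and by (5) the bets cost $T$ at most $3\eta$. Conforming is therefore strictly better, whatever its action.

*Conditional on $\mathcal A$.* Passing yields exactly $w(T)$, because $\Delta(\{T,N\setminus T\})$ is zero in the constant-sum case and $T$'s share of it is withheld in the general-sum case. Conforming makes the configuration unanimous. If $|\pi|=2$, then $T$ has an action that earns more than $w(T)$, as required.

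So let $|\pi|\ge3$, and consider the bet on $T\in\pi$. Conforming yields $g^\pi_T+\eta\beta+H\gamma$, since the other bets pay $T$ zero. Let $\bar\alpha,\bar\beta,\bar\gamma$ be the means of the switches conditional on $\mathcal A$. These switches affect only this bet, which is settled exactly on $\mathcal A$. The conditional expected receipts of $P$ from the bet are

$$2\eta\bar\alpha(p-\bar\beta)+\bar\gamma\big(\eta p-H(1-p)\big),$$

and the coefficient of $\bar\beta$ in those of $Q$ is $2\eta\bar\alpha-\eta(1-p)$. If $\bar\beta<p$, then $P$ must choose $\bar\alpha=1$. But then $Q$ must choose $\bar\beta=1$, which contradicts $\bar\beta<p$. Hence $\bar\beta\ge p$.

If $p<1$, every coalition conforms with positive probability. Actions in $G^\pi$ matter only when all conform, and they can be changed without affecting anything else. Their distributions conditional on conforming therefore form an equilibrium of $G^\pi$, with some payoff $y\in E_\pi$. By conforming with a best action, $T$ earns $y_T+\eta\bar\beta+H\bar\gamma\ge w(T)+\eta p>w(T)$.

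If $p=1$, then $P$ must choose $\bar\gamma=1$. By the choice of $H$, conforming earns more than $w(T)$ whatever actions are played. ∎

**Proof of Theorems 1 and 2:** Necessity in Theorem 1 is Lemma 2. For sufficiency, Lemma 3 leaves us to show that $E_\pi(\Gamma)=E_\pi$ for essential $\pi$.

By Lemma 5, all coalitions conform in any equilibrium. There are then no fines or damages, and the actions form an equilibrium of $G^\pi$. Receipts from bets sum to zero, and each coalition can make its own receipts non-negative by setting its switches to zero. All expected receipts from bets are therefore zero, and the payoff lies in $E_\pi$.

Conversely, take $y\in E_\pi$. Let every coalition conform, set its switches to zero, and play its part of an equilibrium of $G^\pi$ with payoff $y$. A coalition $T$ that deviates while still conforming gains nothing from its action or its switches. If it forms one block and does not conform, it has base payoff $w(T)$ and receives nothing from (II)–(IV). If it splits, Lemma 4 gives the same bound $w(T)$. Since $w(T)\le y_T$, the profile is an equilibrium. ∎

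### 4.3 Partition Functions and Families of Payoff Sets

**Theorem 3:** *A partition function form game $(N,v)$ is implemented under Nash equilibrium by a finite constant-sum game if and only if it satisfies (1).*

**Proof:** Put $w(\emptyset)=0$, $w(N)=v(N,\{N\})$, and $w(S)=v(S,\{S,N\setminus S\})$ otherwise. By the minimax theorem, any constant-sum implementation has maximin function $w$. Lemma 2 then gives (1).

Conversely, assume (1). Then $w(S)+w(N\setminus S)=w(N)$ for all $S$. For any partition $\pi=\{R,S,T\}$, we also have

$$w(S)+w(T)\le w(N)-v(R,\pi)\le w(N)-w(R)=w(S\cup T).$$

Thus $w$ is superadditive. Apply Theorem 1 with $E_\pi=\{(v(S,\pi))_{S\in\pi}\}$. ∎

**Theorem 4:** *There is a finite game $\Gamma$ with $E_\pi(\Gamma)=E_\pi$ for all $\pi$ if and only if every $E_\pi$ is admissible and every $y\in E_\pi$ satisfies $\sum_{S\in\pi}y_S\le W$, where $E_{\{N\}}=\{W\}$.*

**Proof:** Necessity follows from Lemma 2. For sufficiency, put $w(N)=W$ and $w(S)=-c$ for all other nonempty $S$. For large $c$, the pair $(w,E)$ is compatible and satisfies (3). Apply Theorem 2. ∎

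## 5. Discussion of Other Non-Cooperative Solution Concepts

### 5.1 Trembling Hand Perfection and Rationalizability

**Proposition 1:** *Theorem 3 remains true with trembling hand perfect equilibrium in place of Nash equilibrium.*

**Proof:** Every finite game has a perfect equilibrium, and every perfect equilibrium is a Nash equilibrium (Selten, 1975). A Nash implementation is therefore also a perfect one. Conversely, a perfect implementation $\Gamma$ has $(v(S,\pi))_{S\in\pi}\in E_\pi(\Gamma)$, which is all that the proof of necessity requires. ∎

Chan's (2024) implementations of strictly superadditive games work under both Nash equilibrium and rationalizability. For constant-sum games, these two concepts implement different classes.

**Proposition 2:** *The game in Example 2 has a finite constant-sum implementation under Nash equilibrium, but none under rationalizability.*

**Proof:** The first claim follows from Theorem 3. Suppose that $\Gamma$ is a constant-sum implementation under rationalizability. Nash equilibria use only rationalizable strategies, so $\Gamma$ is also a Nash implementation. In particular, players 3 and 4 have strategies $s_3$ and $s_4$ that guarantee 0.

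Let $\sigma$ be an equilibrium of $\Gamma_{[N]}$. It pays players 3 and 4 zero, so $s_3$ and $s_4$ are best replies to it, and their supports are rationalizable. The profile $\sigma'=(\sigma_1,\sigma_2,s_3,s_4)$ therefore pays $(\frac12,\frac12,0,0)$. Any pure best reply to $\sigma'$ is also rationalizable, so neither 3 nor 4 can gain by deviating from $\sigma'$.

Nor can $\{1,2\}$ earn more than 1 against $s_3$ and $s_4$. Hence $\sigma'$ is an equilibrium for the partition $\{\{1,2\},\{3\},\{4\}\}$. It pays $\{1,2\}$ the amount 1 instead of $\frac12$, a contradiction. ∎

### 5.2 Maximin Outcomes

Chan (2024) regards maximin values as a viable summary of zero-sum interactions but a questionable one for general-sum interactions. Theorem 1 shows the limits of this summary even in the first setting. Once three or more coalitions compete, maximin values give lower bounds on the division of the total and impose nothing else.

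One might expect general-sum games to be less constrained still, so that every compatible pair could be realized. This is not so. We use the theorem of Norde (1999) that every finite two-player game has a *quasi-strict* equilibrium, meaning one in which every pure best reply has positive probability.

**Proposition 3:** *Proviso (3) cannot be dropped from Theorem 2, even when $|N|=3$ and every $E_\pi$ is a point.*

**Proof:** Let $w(N)=1$ and $w(S)=0$ otherwise. For $\pi^*=\{\{1,2\},\{3\}\}$, prescribe 0 to $\{1,2\}$ and 1 to player 3. In every other partition, prescribe $|S|/3$ to each $S$. This pair is compatible.

Suppose that $\Gamma$ realizes it, and let $(\mu,\nu)$ be a quasi-strict equilibrium of $\Gamma_{\pi^*}$. Its expected total payoff is the maximum possible, so every profile in its support has total payoff 1.

Let $s_1$ and $s_2$ be maximin strategies of players 1 and 2. Their product earns $\{1,2\}$ at least 0 against $\nu$. It is thus a best reply, and its support lies in that of $\mu$. Consequently, $(s_1,s_2,\nu)$ pays $(0,0,1)$.

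Player 3 cannot improve on this, since the others are guaranteed 0. Player 1 cannot improve on it, since $\nu$ holds $\{1,2\}$ to 0 while player 2 is guaranteed 0. The same applies to player 2. Hence $(0,0,1)\in E_{[N]}(\Gamma)$, a contradiction. ∎

This explains why our bets involve three coalitions. With only two, a maximin strategy that is a best reply at every equilibrium must be used with positive probability in some equilibrium. With three, the bet in (5) prevents this. The obstruction does not arise in Theorem 1, because a constant-sum game has no essential two-coalition partition.

## 6. Conclusion

This paper extends the representation theorem of von Neumann and Morgenstern from two-sided contests to all coalition structures, and from unique equilibrium payoffs to arbitrary equilibrium payoff sets. In a finite constant-sum game, different coalition structures constrain one another only through the fixed total and the amount that each coalition can guarantee. Condition (1) therefore identifies the domain for a cooperative theory of pure distributional conflict with externalities.

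Two characterizations remain open. One concerns the general-sum pairs that violate (3), and the other concerns constant-sum implementation under rationalizability. Propositions 3 and 2 show, respectively, that each will require further restrictions.

## Appendix A: Proof of Lemma 1 for Two Players

We adapt the construction of Lehrer, Solan, and Viossat (2011). Write $F=\bigcup_j I_1^j\times I_2^j$, and fix $y^*\in F$. Player $i$ either plays $*$, which offers the opponent $y^*_{-i}$, or plays $(j,e)$, which offers the opponent an endpoint $e$ of $I^j_{-i}$. Each player receives the opponent's offer. A player who uses label $j$ also loses a fixed positive penalty unless the opponent uses label $j$ too.

When nobody is penalized, the payoffs lie in $F$. A large enough penalty therefore keeps the total at most $W$ at every profile. The action $*$ is never penalized, which gives (a).

A player's own action does not affect the offer received, so a profile is an equilibrium exactly when penalties have probability zero. This means that both players surely play $*$, or that both surely use the same label $j$. The first case pays $y^*$. In the second, randomizing over endpoints produces exactly the rectangle $I_1^j\times I_2^j$. ∎

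## Appendix B: Proof of Lemma 1 for Three or More Players

We use the following result of Vigeral and Viossat (2016, Proposition 1), obtained independently by Levy (2016). For any nonempty compact semi-algebraic $F'\subseteq[0,1]^k$, there is a game with $m>k$ players and two actions each whose equilibrium set $Z\subseteq[0,1]^m$ projects onto $F'$ in the first $k$ coordinates.

We simulate this game with three active players. Forcing one probability to track another is a standard device (Daskalakis, Goldberg, and Papadimitriou, 2009). Letting a third player bet on violated equations in a zero-sum game follows Berthelsen and Hansen (2022).

Choose $r>0$ large enough that the image $F'$ of $F$ under

$$y\mapsto\left(\frac{W-\sum_iy_i}{r},\ \frac{y_2+r}{2r},\ \dots,\ \frac{y_k+r}{2r}\right)$$

lies in $[0,1]^k$, and take $Z$ as above. Let the polynomial $D_j(x)$ be the advantage of player $j$'s first action over the second in that game. Then $x\in Z$ if and only if each $x_j$ maximizes $t\mapsto tD_j(x)$ on $[0,1]$.

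In our game, each player chooses a point in a product of compact intervals, and all payoffs are affine in each player's choice. Such a game has the same equilibrium payoffs as the finite game whose pure strategies are the corners, since mixed strategies matter only through their means.

Player 1 chooses $x\in[0,1]^m$. There is also a list of auxiliary variables $z_1,\dots,z_s$, each held by player 1 or player 2. Each $z_l$ has a *target* $q_l$, and its interval is the range of that target. A target has one of two forms:

- an affine function of $x$ and earlier auxiliary variables, where only the targets of player 2's variables may involve $x$;
- the product of an earlier auxiliary variable of player 1 and an earlier one of player 2.

Affine targets allow values to be copied between the two players, so such a list can evaluate any finite collection of polynomials in $x$. We choose it so that, when all targets are met, player 1 holds copies $x'_j=x_j$ and player 2 holds variables $d_j=D_j(x)$. Being copies, the variables $x'_j$ have interval $[0,1]$.

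Player 3 chooses $c\in[-1,1]^s$, and any further players have no choice. Player 1 starts with $W$, and the following payments are made.

1. For each $l$, the holder of $z_l$ pays player 3 the amount $M_lc_l(z_l-q_l)$.
2. Player 2 pays player 1 the amount $\sum_j(x_j-x'_j)d_j$.
3. Player 1 pays $2rx'_i-r$ to each player $i\ge2$ and discards $rx'_1$. Nothing is discarded in case (b).

The total payoff is at most $W$, and it equals $W$ in case (b).

The derivative of the holder's payoff with respect to $z_l$ has the form $-M_lc_l+R_l$, where $R_l$ involves $M_h$ and $c_h$ only for $h>l$. We can therefore choose $M_s,\dots,M_1$ in turn so that $M_l>|R_l|$ everywhere.

Take any equilibrium. If $z_l>q_l$, then $c_l=1$. The holder then sets $z_l$ at the bottom of its interval, which contradicts $z_l>q_l$. The case $z_l<q_l$ is symmetric, so all targets are met. The coefficient of $x_j$ in player 1's payoff is then $d_j=D_j(x)$, which implies $x\in Z$. The first two kinds of payment vanish, and the third leaves the players with the point of $F$ corresponding to $(x_1,\dots,x_k)$. This also holds in case (b), where $x_1=0$ throughout $Z$.

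Conversely, take any $x\in Z$ and meet all targets. Set $c_l=R_l/M_l$ for $l=s,\dots,1$ in turn. Each player's payoff then has derivative zero in each of that player's variables other than $x$, and $x$ is optimal for player 1. Since payoffs are affine in each player's own choice, this is an equilibrium. Every point of $F$ is therefore an equilibrium payoff. ∎

## References

Aumann, R. J., and Maschler, M. (1972). Some thoughts on the minimax principle. *Management Science*, 18, 54–63.

Berthelsen, M. L. T., and Hansen, K. A. (2022). On the computational complexity of decision problems about multi-player Nash equilibria. *Theory of Computing Systems*, 66, 519–545.

Chan, J. (2024). Implementations of cooperative games under non-cooperative solution concepts. arXiv:2402.14952.

Chander, P., and Tulkens, H. (1997). The core of an economy with multilateral environmental externalities. *International Journal of Game Theory*, 26, 379–401.

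Daskalakis, C., Goldberg, P. W., and Papadimitriou, C. H. (2009). The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39, 195–259.

Hafalir, I. E. (2007). Efficiency in coalition games with externalities. *Games and Economic Behavior*, 61, 242–258.

Hart, S., and Kurz, M. (1983). Endogenous formation of coalitions. *Econometrica*, 51, 1047–1064.

Ichiishi, T. (1981). A social coalitional equilibrium existence lemma. *Econometrica*, 49, 369–377.

Lehrer, E., Solan, E., and Viossat, Y. (2011). Equilibrium payoffs of finite games. *Journal of Mathematical Economics*, 47, 48–53.

Levy, Y. J. (2016). Projections and functions of Nash equilibria. *International Journal of Game Theory*, 45, 435–459.

Maskin, E. (1999). Nash equilibrium and welfare optimality. *Review of Economic Studies*, 66, 23–38.

Norde, H. (1999). Bimatrix games have quasi-strict equilibria. *Mathematical Programming*, 85, 35–49.

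Ray, D., and Vohra, R. (1997). Equilibrium binding agreements. *Journal of Economic Theory*, 73, 30–78.

Salant, S. W., Switzer, S., and Reynolds, R. J. (1983). Losses from horizontal merger. *Quarterly Journal of Economics*, 98, 185–199.

Selten, R. (1975). Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory*, 4, 25–55.

Thrall, R. M., and Lucas, W. F. (1963). N-person games in partition function form. *Naval Research Logistics Quarterly*, 10, 281–298.

Vigeral, G. (n.d.). A characterization of sets of equilibrium payoffs of finite games with at least 3 players. Working paper, Université Paris-Dauphine.

Vigeral, G., and Viossat, Y. (2016). Semi-algebraic sets and equilibria of binary games. *Operations Research Letters*, 44, 19–24.

von Neumann, J., and Morgenstern, O. (1944). *Theory of Games and Economic Behavior*. Princeton University Press.
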